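# How Large a Tree Can Hide Behind a Few Sampled Paths?

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain letter spreads along a hidden tree, and each node, with an unknown probability $\delta$, publishes its path to the root. Chierichetti, Kleinberg and Liben-Nowell showed that the size $n$ of a bounded-degree tree can be estimated once the expected number $s=\delta n$ of public copies is large compared with $\sqrt n$. With fewer copies, how much larger could the tree be without the observer noticing?

We answer this question for trees with at most $k$ children per node, where $k\ge2$ is fixed, when $s\to\infty$ and $s^2\ln s=o(n)$. The largest tree that imitates some $n$-node tree, at a rate of its own and to within a fixed total variation distance $\tau\in(0,1)$, has
$$n\cdot k^{(c_\tau+o(1))\,n/(s^2\ln s)}$$
nodes, where $c_\tau=\frac{\ln 3}{3}\ln\frac1{1-\tau}$. For $s=o(\sqrt n)$ we also answer the question for each individual tree, up to polynomial factors. The best upper confidence bound on the size is $k^J$, where $J$ is the fewest signatures that any public copy has to itself.

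## 1 Introduction

Much of what is known about on-line cascades comes from the fragments of them that become public. E-mail petitions are a useful case, because a posted copy lists everyone through whom it passed. Liben-Nowell and Kleinberg assembled such lists into trees and found long chains of single-child nodes [9], and Golub and Jackson argued that selection effects can account for this shape [4]. The assembled tree omits most of the signers, so the reach of the petition has to be inferred.

**Observing a Tree Through Its Public Copies.** Chierichetti, Kleinberg and Liben-Nowell studied this inference under *$\delta$-sampling* [1]. Each node of a rooted $n$-node tree $T$ is *exposed* independently with probability $\delta$. The observer sees the union $T_\delta$ of the paths from the root to the exposed nodes, with those nodes marked. Names carry no information, so the observation is a marked rooted tree up to isomorphism. The observer does not know $\delta$, but knows that $T$ is *$k$-ary*: no node has more than $k\ge 2$ children.

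The algorithm of [1] estimates $\delta$ from the exposed internal nodes of $T_\delta$. For fixed $k$, it recovers $n$ to within a factor $1\pm\epsilon$ when $s=\delta n$ is large compared with $\sqrt n$. If no internal node is exposed, it returns no estimate of $n$.

**Below the Threshold: A Basic Question.** With fewer copies, one might still hope for a rough upper bound on $n$. Without a degree bound this is hopeless, as the star shows [1, footnote 4]. Upper confidence bounds fail in a similar way for the number of unseen species [10] and in other one-sided problems [2]. In phylogenetics, the sampling fraction of a birth–death tree cannot be identified from its extant tips [11], while observing sampled ancestors can restore identifiability [3].

A degree bound makes the question quantitative, since a $k$-ary tree has only so much room near the observed paths. Let $\Delta(T,\delta,N)$ be the infimum of the total variation distance between the laws of the observations $T_\delta$ and $T'_{\delta'}$, over all $k$-ary trees $T'$ with at least $N$ nodes and all $\delta'\in(0,1)$. When $\Delta$ is small, no valid procedure applied to $T_\delta$ is likely to rule out a tree with $N$ or more nodes. How large can such an $N$ be? The closest work is [1], and we know of no earlier answer.

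**Our Results: Individual Trees.** Call a node *private* to an exposed node $v$ if it lies on the root path of $v$ and of no other exposed node. Let $J$ be the least number of private nodes of any exposed node, with $J=\infty$ if nothing is exposed. The algorithm of [1] estimates $n$ exactly when $J=0$.

We give an algorithm whose upper confidence bound is at most $k^J$ times a polynomial in $n$, and we show that it is essentially optimal on every tree. For each $k$-ary $T$ and each $\delta\le1/2$, the distance $\Delta(T,\delta,N)$ equals $\Pr[k^J\le N]$, up to a factor $(kn)^{O(1)}$ in $N$ and an additive error $\delta^2n+1/n$ (Theorem 3.3). For example, a typical critical branching-process tree with bounded offspring, seen through about $n^\beta$ copies with $\beta<1/3$, is imitated by a tree with $\exp(\Omega(n^{(1-3\beta)/2}))$ nodes.

**Our Results: The Worst Case.** Let $N^*$ be the supremum of the $N$ for which some $k$-ary $n$-node tree has $\Delta(T,\delta,N)\le\tau$. For fixed $k$ and $\tau\in(0,1)$, with $s\to\infty$ and $s^2\ln s=o(n)$, we prove (Corollary 4.4)
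$$\log_k\frac{N^*}{n}=(1+o(1))\,\frac{\ln3}{3}\,\ln\frac1{1-\tau}\cdot\frac{n}{s^2\ln s}.$$

So the guarantee of [1] has no graceful extension to smaller rates. Once $s$ falls below $\sqrt n$ by more than a logarithmic factor, even a bound polynomial in $n$ is unattainable in the worst case. At $\delta=n^{-1/2-\epsilon}$, with $0<\epsilon<1/2$, there is a binary $n$-node tree that is imitated by a binary tree with $\exp(\Theta(n^{2\epsilon}/\log n))$ nodes.

## 2 Estimation

We start with what the observer can certify. The idea is that an exposed node lying near the paths of other exposed nodes is evidence that $\delta$ is not very small. The case of distance zero is the idea behind the estimator of [1].

The root has depth $0$, and every node counts as its own descendant. Write $a_j(v)$ for the ancestor of $v$ at distance $j$, and $Z_j(u)$ for the number of descendants of $u$ in $T$ at distance $j$. The private nodes of $v$ form a final segment of its root path, so

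$$J>j\iff\text{each exposed $v$ has depth $\ge j$ and is the only exposed descendant of $a_j(v)$.}\tag{1}$$

Let $V$ be the node set of $T_\delta$ and $E$ the set of exposed nodes. Let $L_j$ be the set of nodes of $T_\delta$ whose farthest descendant in $T_\delta$ is at distance exactly $j$, so that $L_0$ is the set of leaves. Put $M_j=|E|-|L_j|$. Given an error probability $\alpha\in(0,1)$, the algorithm is as follows.

- If $E$ is empty, return $U=\infty$.
- Otherwise return $\displaystyle U=\frac{16}{\alpha^2}\min_{j:\,M_j\ge1}\ (j+1)(j+2)\,k^j\,\frac{|E|\,|V|}{M_j}$.

For the analysis, scan the nodes of $T$ in a fixed order of non-increasing depth. Call $v$ *$j$-close* if its depth is less than $j$, or if $a_j(v)$ has an exposed descendant scanned before $v$. Let $Q_j$ be the number of $j$-close nodes.

**Lemma 2.1.** *For every $j\ge0$:*

*(a) $M_j$ is the number of successes among the first $Q_j$ terms of a sequence of independent Bernoulli$(\delta)$ trials.*

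*(b) $J>j$ if and only if $M_j=0$.*

*(c) If $E\neq\emptyset$, then $Q_j\le2k^j|V|$ and $|V|\le kQ_0+1$.*

*Proof.* An exposed node $v$ that is not $j$-close is the first exposed descendant of $a_j(v)$ to be scanned. It is therefore a deepest one, so $a_j(v)\in L_j$. Conversely, the first exposed descendant of a node in $L_j$ is at distance $j$ from it and is not $j$-close. This bijection shows that $M_j$ counts the exposed $j$-close nodes.

Whether $v$ is $j$-close depends only on earlier exposures. Hence the exposure indicators of the successive $j$-close nodes, continued with fresh trials, are independent Bernoulli$(\delta)$ variables. This proves (a).

If $J>j$, then by (1) no exposed node is $j$-close. If $M_j=0$, then $a_j$ is a bijection from $E$ to $L_j$. No node of $L_j$ is a proper ancestor of another, so (1) gives $J>j$. This proves (b).

Fewer than $k^j$ nodes have depth less than $j$, and every other $j$-close node $v$ has $a_j(v)\in V$. The $0$-close nodes are exactly the internal nodes of $T_\delta$. These two facts give (c). ∎

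We use Doob's maximal inequality for reversed martingales in the following form. If $Y_1,Y_2,\dots$ are independent, identically distributed and nonnegative with mean $\mu$, then
$$\Pr\Big[\sup_i\,(Y_1+\dots+Y_i)/i>x\mu\Big]\le 1/x.\tag{2}$$

**Theorem 2.2.** *Let $T$ be a $k$-ary tree with $n\ge2$ nodes, and let $\delta\in(0,1)$. Then:*

*(a) $\Pr[U\ge n]\ge1-\alpha$.*

*(b) Always, $U\le48\alpha^{-2}n^4k^J$.*

*(c) For each $x\ge1$, with probability at least $1-2/x$, we have $U\le48(x/\alpha)^2(J+2)^2k^{J+1}n$.*

*Proof.* The inequalities on $U$ are trivial on the event $E=\emptyset$.

(a) Apply (2) to the trials of Lemma 2.1(a) with $x=2(j+1)(j+2)/\alpha$, and sum over $j$. Outside an event of probability $\alpha/2$, every $j$ with $M_j\ge1$ satisfies
$$\frac1\delta\le\frac{2(j+1)(j+2)Q_j}{\alpha M_j}\le\frac{4(j+1)(j+2)k^j|V|}{\alpha M_j}.$$
Since $|E|$ is binomial, $\mathbb E[1/(|E|+1)]\le1/s$. Markov's inequality then gives $\Pr[1\le|E|<\alpha s/4]\le\alpha/2$. Outside both events, $n=s/\delta\le U$.

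(b) Take $j=J$ in the minimum. Use $J,|E|,|V|\le n$ and $(n+1)(n+2)\le3n^2$.

(c) With probability at least $1-1/x$, we have $|E|\le x\delta n$. Now apply (2) to the waiting times between successes in the trials for $j=0$. With probability at least $1-1/x$, the $i$th success comes by time $ix/\delta$ for every $i$. In that case $\delta Q_0\le x(M_0+1)\le2xM_J$, so $\delta|V|\le3kxM_J$. When both events hold, $|E||V|/M_J\le3kx^2n$, and we again take $j=J$. ∎

## 3 Indistinguishable Trees

We now build large trees that imitate a given one. The plan is to replace each node by many stand-ins at the same depth, all below its ancestor at distance $j$, and to lower the sampling rate to compensate. When $J>j$, the last $j$ steps of every public copy form a bare path, so the observer cannot tell a node from its stand-in.

**Lemma 3.1.** *Let $T'$ contain the $n$-node tree $T$ as a subtree with the same root. Let $C_u$, for $u\in T$, be disjoint sets of at most $B$ nodes of $T'$. Suppose that $a_j(z)=a_j(u)$ whenever $u$ has depth at least $j$ and $z\in C_u$. Put*
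$$R=\Big|T'\setminus\bigcup_uC_u\Big|+\sum_{u:\ \mathrm{depth}(u)\ge j}(B-|C_u|),\qquad \delta'=1-(1-\delta)^{1/B}.$$
*Then the total variation distance between $T_\delta$ and $T'_{\delta'}$ is at most $\Pr[J\le j]+\delta^2n+\delta'R$, where $J$ refers to $T_\delta$.*

*Proof.* Pad each $C_u$ to size $B$ with dummy elements. Expose all dummies and all nodes of $T'$ independently with probability $\delta'$. Declare $u$ exposed in $T$ if its padded set contains an exposed element. This couples the two sampling processes.

A given padded set contains at least two exposed elements with probability at most $\delta^2$, as we see by conditioning on the first of them. With probability at most $\delta'R$, one of the elements counted by $R$ is exposed. Suppose that none of these events occurs and that $J>j$.

By (1), the nodes $v$ exposed in $T$ have depth at least $j$, and their ancestors $a_j(v)$ are distinct and pairwise incomparable. The exposed nodes of $T'$ consist of one member of $C_v$ for each such $v$. Each observation therefore consists of the root paths of the nodes $a_j(v)$, each extended by a separate path of $j$ edges whose last node is marked. So the two observations are isomorphic. ∎

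The difficulty in using the lemma is that the stand-ins need ancestors. In a bounded-degree tree these ancestors make up a constant fraction of all nodes, and they are sampled too. Nearly all of them must therefore serve as stand-ins themselves.

### 3.1 Trees with Many Single-Child Nodes

Single-child nodes leave enough room to arrange this exactly.

**Lemma 3.2.** *Let $T$ be a $k$-ary $n$-node tree in which $n'$ nodes have depth at least $j$. Suppose that each of these has at least $h$ single-child nodes among its $j$ nearest proper ancestors. Then*
$$\Delta(T,\delta,k^hn')\le\Pr[J\le j]+\delta^2n.$$

*Proof.* Let $B=k^h$, and define a forest on $T\times\{0,\dots,B-1\}$. If $u$ is the parent of $w$ in $T$, the parent of $(w,x)$ is
$$(u,\lfloor x/k\rfloor)\ \text{ if $u$ has one child},\qquad (u,x)\ \text{ otherwise}.$$
This forest is $k$-ary. Let $T'$ be the component containing $T\times\{0\}$, which we identify with $T$.

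If $v$ has depth at least $j$, then climbing $j$ steps from $(v,x)$ divides the label by $k$ at least $h$ times, and so reaches $(a_j(v),0)$. Thus $|T'|\ge Bn'$. Lemma 3.1 applies with $C_u=\{(u,x)\in T'\}$ and $R=0$. ∎

### 3.2 Arbitrary Bounded-Degree Trees

A general tree may have no single-child nodes. We instead build one complete $k$-ary tree for each unused child position. A form of Kraft's equality for prefix codes shows that their levels supply all nodes of depth at least $j$ with almost equally many stand-ins.

**Theorem 3.3.** *Let $T$ be any $k$-ary tree with $n\ge2$ nodes, let $0<\delta\le1/2$, and let $j\ge0$ be an integer. Then*
$$\Delta\big(T,\delta,k^j(kn)^{-6}\big)\le\Pr[J\le j]+\delta^2n+\frac1n,$$
$$\Delta\big(T,\delta,k^j(kn)^{6}\big)\ge\Pr[J\le j]-\frac1n.$$

*Proof.* For the second inequality, run the algorithm with $\alpha=1/n$ and consider the event $U\le48n^6k^j$. By Theorem 2.2(b), it has probability at least $\Pr[J\le j]$ for $T$. By Theorem 2.2(a), it has probability at most $1/n$ for every $k$-ary tree with at least $k^j(kn)^6$ nodes, at every rate.

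For the first inequality, put $N=k^j(kn)^{-6}$. If $N\le n$, then $T$ imitates itself. If no node has depth at least $j$, then $\Pr[J\le j]=\Pr[E\ne\emptyset]$, and any large tree with $\delta'\to0$ gives the bound. Assume that neither case holds, and set
$$g=\lceil\log_kn\rceil,\qquad H=j-2g-2,\qquad B=k^{H+1}.$$
Since $k^g<kn$, we have $k^H>Nk^2n^4\ge\max(N,2n^3)$.

*The construction.* Say that a node with $c$ children has $k-c$ *vacancies*. There are at most $kn\le k^{g+1}$ vacancies in $T$. Every node $a$ has a descendant $y(a)$ with a vacancy within distance $g-1$, since otherwise $a$ would have $k^g\ge n$ proper descendants.

Give each node that has a vacancy one new child. Make this child the root of a complete $k$-ary tree of height $g+1$, called a *connector*. In every connector, reserve a different leaf for each vacancy of $T$.

Now take a vacancy $\sigma$ of $T$ at a node $v$ of depth at least $j$, and let $a=a_j(v)$. The leaf reserved for $\sigma$ in the connector of $y(a)$ is within distance $2g+1$ of $a$. Extend it by a path to a new node at distance exactly $2g+2$ from $a$. Make that node the root of a complete $k$-ary tree of height $H$, the *bush* of $\sigma$. The leaves of this bush are at distance $j$ from $a$, as is $v$.

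Do this for every such vacancy, and delete the connector nodes that lead to no bush. The resulting tree $T'$ is $k$-ary. A deepest node of $T$ contributes a bush, so $|T'|\ge k^H\ge N$.

*The stand-ins.* In a bush belonging to a vacancy at $v$, assign the $k^{H-h}$ nodes that lie $h$ levels above the leaves to $C_{a_h(v)}$, for $0\le h\le H$. These nodes and $a_h(v)$ all lie at distance $j-h$ below $a_j(v)$, so the ancestor condition of Lemma 3.1 holds.

The descendants of $u$ at distance $h$ have $kZ_h(u)-Z_{h+1}(u)$ vacancies in total. Hence
$$|C_u|\le\sum_{h=0}^H\big(kZ_h(u)-Z_{h+1}(u)\big)k^{H-h}=B-Z_{H+1}(u),$$
with equality if $u$ has depth at least $j$.

*The error.* We have $\sum_uZ_{H+1}(u)\le n$. The unassigned nodes are the $n$ nodes of $T$ and at most $2g+1$ connecting nodes per bush. Therefore
$$R\le2n+kn(2g+1)\le kn(2g+2)\le2kn^2.$$
Since $\delta'\le-\ln(1-\delta)/B\le1/B$, we get $\delta'R\le2n^2/k^H\le1/n$. Lemma 3.1 completes the proof. ∎

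In particular, no valid bound improves on that of Theorem 2.2(b) by more than a polynomial factor, in the following distributional sense.

**Corollary 3.4.** *Let $U'$ be any function of the observation that is at least the true size with probability at least $1-\alpha$, for all $k$-ary trees and all rates. Then for $T$, $\delta$ and $j$ as in Theorem 3.3,*
$$\Pr\big[U'<k^j(kn)^{-6}\big]\le\Pr[J\le j]+\alpha+\delta^2n+1/n.$$

*Proof.* The event $U'<N$ has probability at most $\alpha$ for every $k$-ary tree with at least $N$ nodes. Its probability for $T$ is therefore at most $\alpha+\Delta(T,\delta,N)$. ∎

### 3.3 Branching-Process Trees

Large values of $J$ also occur in critical branching processes, a model considered in [1]. Fix an offspring distribution on $\{0,\dots,k\}$ with mean $1$ and positive variance. Let $G$ be its Galton–Watson tree, let $G_n$ be $G$ conditioned to have $n$ nodes (for those $n$ where this is possible), and let $S_m$ be a sum of $m$ independent offspring counts.

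We use two results of Janson.

- The expected number of nodes at depth $i\ge1$ in $G_m$ is $O(i)$, uniformly in $m$ [6].
- For an ordered tree $F$ with $m\le n$ nodes, the expected number of nodes of $G_n$ whose subtree of descendants is $F$ equals $n\Pr[G=F]\Pr[S_{n-m}=n-m]/\Pr[S_n=n-1]$ [7].

**Corollary 3.5.** *Fix $\beta\in[0,1/3)$ and $\eta\in(0,1)$, and let $s=n^\beta$. There is a constant $c>0$ such that, for large $n$, with probability at least $1-\eta$ over $G_n$,*
$$\Delta\big(G_n,\delta,\exp(cn^{(1-3\beta)/2})\big)\le\eta.$$

*Proof.* Let $m_a$ be the number of descendants of $a$, and let $j\ge1$. By (1) and a union bound,
$$\Pr[J\le j\mid G_n]\le\delta\sum_{i<j}Z_i(\text{root})+\delta\sum_aZ_j(a)\min(1,\delta m_a).$$
The two results above, the identity $\Pr[|G|=m]=\Pr[S_m=m-1]/m$ and the local limit theorem give
$$\mathbb E\sum_{a:\,m_a=m}Z_j(a)=O\big(j\,n^{3/2}m^{-3/2}(n-m+1)^{-1/2}\big).$$
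Multiply by $\min(1,\delta m)$ and sum. The terms with $m\le n/2$ contribute $O(jn\sqrt\delta)$, and the others contribute $O(j\sqrt n)$. Thus
$$\Pr[J\le j]=O\big(\delta j^2+js^{3/2}/\sqrt n\big).$$

Take $j=\lfloor c'n^{(1-3\beta)/2}\rfloor$, with $c'$ small enough that this probability is at most $\eta^2/2$. By Markov's inequality, $\Pr[J\le j\mid G_n]\le\eta/2$ with probability at least $1-\eta$. Theorem 3.3 now gives the claim, because $\delta^2n\to0$ and $\log n=o(j)$. ∎

The imitating tree here is $k$-ary, but need not be typical of any branching process.

## 4 The Worst Case

It remains to find how large $J$ can be. Throughout this section, $k\ge2$ is fixed, and
$$s\to\infty,\qquad\Lambda=\frac{n}{s^2\ln s}\to\infty,\qquad\gamma=\frac3{\ln3}.$$

Call a pair of distinct nodes *$j$-tight* if one of them is within distance $j$ of their lowest common ancestor. If both nodes of such a pair are exposed, then $J\le j$. We first show that every tree has many tight pairs, and then give a tree that matches the resulting bound on $J$.

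The count uses a random descent in the style of Knuth's estimator for search trees [8]. The constant $\gamma$ is the minimum of $c/\ln c$ over integers $c\ge2$, familiar from the economy of base three.

**Lemma 4.1.** *Let $j\ge1$. If a rooted tree with $m$ nodes has $xjm$ pairs that are $j$-tight, then*
$$\ln\frac m{2j}\le\frac x\gamma+3\ln(x+2).$$

*Proof.* Let $w$ be a uniformly random node. For $0\le i<\mathrm{depth}(w)$, let $c_i(w)$ count the nodes at depth $i$ that descend from the ancestor of $w$ at depth $\max(i-j,0)$. Each of them forms a tight pair with $w$ in which $w$ is strictly deeper. So $\mathbb E\sum_ic_i(w)\le xj$, and some residue $r\in\{0,\dots,j-1\}$ satisfies
$$\mathbb E\sum_{i\equiv r\ (\mathrm{mod}\ j)}c_i(w)\le x.$$

Call the proper ancestors of $w$ at these depths its *checkpoints*, and let $K(w)$ be their number. Each $c_i(w)$ is at least $1$, so $\mathbb EK\le x$.

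Group the nodes with the same list of checkpoints into *blocks*, and let $b(w)$ be the size of the block of $w$. A block lies within distance $j$ below its last checkpoint, or below the root if it has none. All pairs in a block are therefore tight, which gives $\mathbb Eb\le1+2xj\le2j(x+2)$.

Consider the following random descent, which is abandoned if it ever has to choose from an empty set.

1. Pick $K\ge0$ with probability $1/((K+1)(K+2))$.
2. Pick $K$ checkpoints: the first uniformly at depth $r$, and each later one uniformly at distance $j$ below its predecessor.
3. Output a uniform node of the corresponding block.

It outputs $w$ with probability $1/W(w)$, where
$$W(w)=(K(w)+1)(K(w)+2)\,b(w)\prod_{i\equiv r}c_i(w).$$
Thus $\mathbb E[1/W]\le1/m$, and Jensen's inequality gives $\mathbb E\ln W\ge\ln m$. On the other hand, $\ln c\le c/\gamma$ for every positive integer $c$, so Jensen's inequality also gives
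$$\mathbb E\ln W\le2\ln(x+2)+\ln\big(2j(x+2)\big)+x/\gamma.\qquad∎$$

To turn this count into a probability, we cut $T$ into pieces that are sampled independently, as is done in [1, Theorem 2.1].

**Theorem 4.2.** *Fix $t>0$ and let $j=\lfloor t\Lambda\rfloor$. Uniformly over $k$-ary $n$-node trees,*
$$\Pr[J>j]\le e^{-\gamma t}+o(1).$$

*Proof.* Let $\ell=\lfloor1/(\delta\ln s)\rfloor$, so that $\ell/j\sim s/t$. Repeatedly cut off the subtree of a deepest node that has at least $\ell$ remaining descendants. This yields disjoint connected pieces with between $\ell$ and $k\ell$ nodes each, and leaves fewer than $\ell=o(n)$ nodes uncovered.

By Lemma 4.1, a piece $P$ contains at least $(1-o(1))\gamma j|P|\ln s$ tight pairs. Since $P$ is connected, these pairs are also tight in $T$.

If $P$ contains exactly one exposed node $w$, let $Y_P$ count the nodes of $P$ that are tight with $w$ and scanned after it. Otherwise let $Y_P=0$. A node counted by $Y_P$ is no deeper than $w$, so it is within distance $j$ of their lowest common ancestor. It is therefore $j$-close, and $Q_j\ge Y:=\sum_PY_P$.

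Each tight pair in $P$ is counted with probability $\delta(1-\delta)^{|P|-1}=(1-o(1))\delta$. Hence
$$\mathbb EY\ge(1-o(1))\,\gamma\delta jn\ln s=(1-o(1))\,\gamma t/\delta.$$
The $Y_P$ are independent and lie in $[0,k\ell]$, so $\operatorname{Var}Y/(\mathbb EY)^2\le k\ell/\mathbb EY=O(1/\ln s)$. By Chebyshev's inequality, there is an integer $q=(1-o(1))\gamma t/\delta$ with $\Pr[Q_j<q]=o(1)$.

By Lemma 2.1, if $J>j$ and $Q_j\ge q$, then the first $q$ trials all fail. This has probability $(1-\delta)^q\le e^{-\gamma t}+o(1)$. ∎

The matching example branches three ways every $j$ levels and is otherwise made of single-child chains.

**Theorem 4.3.** *Fix $t>0$ and let $j=\lfloor t\Lambda\rfloor$. For large $n$, there is a binary $n$-node tree $T$ with*
$$\Pr[J>j]\ge e^{-\gamma t}-o(1)\qquad\text{and}\qquad\Delta(T,\delta,k^{j-3}n)\le1-e^{-\gamma t}+o(1).$$

*Proof.* We may assume $j\ge3$. A *unit* is the binary tree of height $j$ with level sizes $1,2,3,3,\dots,3$ and all its leaves at depth $j$. Form an infinite tree by starting with one unit and making each leaf of a unit the root of another. Let $T$ consist of its first $n$ nodes in breadth-first order.

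The infinite tree has three properties.

- Branching occurs only at depths congruent to $0$ or $1$ modulo $j$.
- A node has exactly $3$ descendants at distance $j$, unless its depth is congruent to $1$, in which case it has at most $4$.
- Each level with depth in $[qj,(q+1)j)$ has between $3^q$ and $3^{q+1}$ nodes.

By the third property, the height $D$ of $T$ satisfies $\lfloor D/j\rfloor\le\log_3(n/j)+1$.

Call a node *high* if its depth is less than $j\lceil\log_3s\rceil$, and *low* otherwise. There are at most $5js$ high nodes. The depths of the low nodes are covered by at most $\log_3(n/(js))+2=(1+o(1))\log_3s$ intervals of $j$ consecutive depths.

Fix a low node $w$. A low node at depth $i\le\mathrm{depth}(w)$ that is tight with $w$ descends from the ancestor of $w$ at depth $i-j$. By the second property, each interval of depths contains at most $3j+1$ such nodes. So the number $p$ of tight pairs of low nodes satisfies
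$$p\le(1+o(1))\,n(3j+1)\log_3s=(\gamma t+o(1))/\delta^2.$$

By (1), we have $J>j$ if no high node is exposed and no tight pair of low nodes has both members exposed. Harris's inequality [5] says that the probability of an intersection of decreasing events of independent bits is at least the product of their probabilities. Since $\delta js\le t/\ln s\to0$, it gives
$$\Pr[J>j]\ge(1-\delta)^{5js}(1-\delta^2)^p\ge e^{-\gamma t}-o(1).$$

By the first property, Lemma 3.2 applies with $h=j-2$ and $n'\ge n-3j\ge n/k$. As $\delta^2n\to0$, the second claim follows. ∎

Together with the algorithm of Section 2, these two theorems determine the worst case.

**Corollary 4.4.** *Fix $k\ge2$ and $\tau\in(0,1)$, and suppose that $s\to\infty$ and $s^2\ln s=o(n)$. Let $N^*$ be the supremum of the $N$ for which some $k$-ary $n$-node tree has $\Delta(T,\delta,N)\le\tau$. Then*
$$\log_k\frac{N^*}n=(1+o(1))\,\frac{\ln3}3\,\ln\frac1{1-\tau}\cdot\frac n{s^2\ln s}.$$

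*Proof.* Define $t_0$ by $1-e^{-\gamma t_0}=\tau$. For $0<t<t_0$ and large $n$, Theorem 4.3 gives $\log_k(N^*/n)\ge\lfloor t\Lambda\rfloor-3$.

For $t>t_0$, choose $\eta>0$ with $1-e^{-\gamma t}>\tau+4\eta$. Put $j=\lfloor t\Lambda\rfloor$ and $N=48\eta^{-4}(j+2)^2k^{j+1}n$, and run the algorithm with $\alpha=\eta$.

By Theorem 4.2 and Theorem 2.2(c) with $x=1/\eta$, the event $U\le N$ has probability greater than $\tau+2\eta$ for every $k$-ary $n$-node tree, once $n$ is large. By Theorem 2.2(a), it has probability at most $\eta$ for every $k$-ary tree with more than $N$ nodes, at every rate. Hence $N^*\le N$, and $\log_k(N/n)=(t+o(1))\Lambda$.

Letting $t$ tend to $t_0$ from both sides proves the result. ∎

For example, at $s=\sqrt n/\ln n$ we get $N^*=n^{1+\Theta(1)}$. If $s\to\infty$ and $s=o(\sqrt n/\ln n)$, then $N^*$ exceeds every polynomial in $n$. Taking $\tau<1/3$, we then have two trees on which no estimator can approximate even the logarithm of the size to within a constant factor, with probability $2/3$ on each.

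## 5 Conclusion

When there are far fewer than $\sqrt n$ public copies, the best upper bound on the size of a bounded-degree tree is governed, up to polynomial factors, by the copy that contributes the fewest signatures of its own. Each of those signatures costs a factor of $k$. The Iraq-War petition analyzed in [1] has 63 exposed internal nodes, so $J=0$ there, and our examples do not undermine that estimate. They show how much depends on finding such nodes.

Our results assume independent exposures at a common, unrestricted rate. The imitating trees use very small rates, which outside knowledge about $\delta$ could exclude. It remains open to determine the best bound for an individual tree more precisely than to within polynomial factors. This would matter most for shallow trees, where $J=O(\log n)$.
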